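# Beyond Lyapunov–Schmidt: Positivity, Contraction, and the Pitchfork in Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Turan et al. (2026) show that message passing with an odd activation and a negative cubic term undergoes a supercritical pitchfork. Past a critical coupling, the zero state gives way to two stable patterns whose amplitude follows a square-root law. Their proof uses Lyapunov–Schmidt reduction and an expansion of the Jacobian's eigenvalues. We give a two-step proof that needs neither. First, the fixed-point equation forces every small nonzero solution to have one sign and the predicted size. Second, the layer is a contraction in logarithmic coordinates, which gives existence, uniqueness and stability together. The proof covers bipartite graphs with no extra work. We also show that the stated $O(\mu^{3/2})$ amplitude error holds on all graphs if and only if the activation satisfies a fifth-order Taylor bound, which the original proof uses but its statement omits.

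## 1 Introduction

Node features in a deep graph neural network (GNN) tend to collapse to an uninformative state. Turan et al. (2026) study this through the iteration $x^{(\ell+1)}=\phi(wAx^{(\ell)})$, where $A$ is the normalized adjacency matrix and $w$ is a scalar coupling. Their main result, Theorem 3.2, describes the two stable fixed points that appear when $w$ crosses a critical value.

The usual proof of such a result has three separate tasks. It constructs the transverse part of a solution as an implicit function of its amplitude. It then counts the roots of a reduced scalar equation. Finally, it locates the eigenvalues of the Jacobian along the new branches. We replace all three by one computation of row sums, using the fact that an adjacency matrix has nonnegative entries.

This note contributes the following.

- **A two-step proof.** We derive the pitchfork theorem from calculus, the spectral theorem and Banach's fixed-point theorem (Theorem 3.2, proved in Appendix A.1).
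- **The exact regularity condition.** Every conclusion is proved under the original $C^3$ hypothesis except the $O(\mu^{3/2})$ error term, which is false in that generality. We prove that error term for precisely the activations for which it holds on all graphs (Proposition 3.3).

In short, the contraction principle that explains collapse below the threshold also explains the patterns above it.

## 2 Related Work

**Bifurcation from a simple eigenvalue.** The general theory is due to Crandall and Rabinowitz (1971, 1973). Citing it moves the construction of the branch and the perturbation of the critical eigenvalue into the cited theorems. Turan et al. (2026) carry out the reduction directly, as Fontan and Altafini (2021) do for a continuous-time network model. We keep the orthogonal splitting of Turan et al. and their Taylor computation of the cubic coefficient, but apply them only to a fixed point that is already given. Such projections are also standard near epidemic thresholds (Goltsev et al., 2012).

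**Cooperative networks.** The closest precedent for our overall plan is Fontan and Altafini (2017), who study a continuous-time system with sigmoidal interactions. They take the one-signed equilibria and their stability from earlier work, and exclude mixed-sign equilibria using the theorems of Perron–Frobenius and Ostrowski. Here the exclusion needs no separate argument, because it follows from the shape estimate that the theorem asks for anyway.

**Contraction in logarithmic coordinates.** The idea behind our second step belongs to the theory of concave positive operators (Krasnosel'skii, 1964), and the distance $\|\log x-\log x'\|_\infty$ is that of Thompson (1963). Feyzmahdavian et al. (2012) use it for power control, and Piotrowski and Cavalcante (2021) use it for concave maps on compact sets. The row-sum criterion appears in Sittoni and Tudisco (2024), who apply it to deep equilibrium models. We claim none of these ideas as new, and we prove the instance we need. Our contribution is to combine it with one a priori estimate into a complete proof of the pitchfork theorem.

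## 3 A Contraction Perspective for the Pitchfork

### 3.1 Stability as Fixed-Point Convergence

We use one classical fixed-point result.

**Lemma 3.1 (Banach, 1922).** *Let $(K,d)$ be a nonempty complete metric space. Suppose $F:K\to K$ satisfies $d(F(x),F(x'))\le q\,d(x,x')$ for some $q<1$. Then $F$ has exactly one fixed point $x^\star$, and $d(F^\ell(x),x^\star)\le q^\ell d(x,x^\star)$ for all $x\in K$ and $\ell\geq 0$.*

A map with three fixed points is not a contraction on any set containing them. We therefore restrict attention to positive features, and choose coordinates that send the origin to infinity.

### 3.2 Logarithmic Coordinates on a Single Node

On one node the layer is $x\mapsto\phi(wx)$. In the coordinate $\log x$, its slope is

$$
\frac{d\log\phi(wx)}{d\log x}=\frac{t\,\phi'(t)}{\phi(t)},\qquad t=wx .
$$

**Two examples.**

- **Sine.** The slope is $t\cot t$, which lies in $(0,1)$ for $0<t<\pi/2$, even when $w>1$.
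- **ReLU.** The slope is $1$. The layer translates $\log x$ by $\log w$, so there is no positive fixed point when $w>1$.

The same quantity controls the dynamics on a graph:

> *In logarithmic coordinates, each row of the layer's Jacobian sums to a single-node slope.*

### 3.3 Message Passing as a Contracting System

Let $A\in\mathbb R^{N\times N}$ be symmetric with nonnegative entries, as every normalized symmetric adjacency matrix is. Suppose its largest eigenvalue $\lambda>0$ is simple, with unit eigenvector $u$. Let $\phi\in C^3(\mathbb R)$ be odd, with $\phi'(0)=\alpha>0$ and $\phi'''(0)=-\gamma<0$. Define

$$
F(x)=\phi(wAx),\qquad w_c=\frac1{\alpha\lambda},\qquad \mu=\alpha w\lambda-1,\qquad \kappa=\sum_i u_i^4,
$$

where $\phi$ acts entrywise. For $\mu\ge0$, the predicted amplitude is

$$
a_0=\sqrt{\frac{6\mu}{\gamma\,(w\lambda)^3\,\kappa}} .
$$

Taylor's theorem gives $\phi(t)=\alpha t-\frac{\gamma}{6}t^3+r(t)$ with $r(t)=o(|t|^3)$. One error term will involve the stronger bound

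$$
r(t)=O(|t|^5)\quad\text{as }t\to0. \tag{R}
$$

This bound holds for every odd $C^5$ function, including $\sin$ and $\tanh$.

**Theorem 3.2 (Supercritical pitchfork).** *There are $\varepsilon>0$ and a neighborhood $U$ of $0$, independent of $w$, such that the following hold for $w_c<w<w_c+\varepsilon$.*

1. **(Existence and shape)** *The map $F$ has exactly two nonzero fixed points in $U$. They have the form*
$$x^\star_\pm=\pm a^\star u+O\big((a^\star)^3\big),\qquad a^\star=a^\star(w)>0 .$$

2. **(Square-root scaling)** *As $\mu\downarrow0$, we have $a^\star=a_0+o(\mu^{1/2})$. Under* (R), *we have $a^\star=a_0+O(\mu^{3/2})$.*

3. **(Stability)** *Both $x^\star_\pm$ are locally exponentially stable, and the origin is unstable. For $0\le w<w_c$, the origin is locally exponentially stable.*

Appendix A.1 contains the proof. Turan et al. state the error $O(\mu^{3/2})$ for all $C^3$ activations, but they invoke (R) in Step 2 of their proof. The next result shows that no proof can avoid it.

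**Proposition 3.3 (Necessity of the fifth-order bound).** *Let $A$ be the normalized adjacency matrix of any connected regular graph. If $x^\star_+=au+O(a^3)$ for some function $a(w)=a_0+O(\mu^{3/2})$, then* (R) *holds.*

The proof is in Appendix A.3. For example, $\phi(t)=t-t^3/6+t^3|t|$ is odd and $C^3$, with $\alpha=\gamma=1$. It violates (R), so the original error term fails for it.

**Remark 3.4 (Bipartite graphs).** The stability argument of Turan et al. requires the transverse multipliers to stay away from the unit circle. On a bipartite graph $-\lambda$ is an eigenvalue, so one of them tends to $-1$ as $w\downarrow w_c$, and that argument does not apply. Our proof estimates no multipliers at $x^\star_\pm$ and treats these graphs like all others.

**Remark 3.5 (Basins of attraction).** On a connected graph, the proof also shows that $x^\star_+$ attracts every positive vector of $U$, and $x^\star_-$ attracts every negative one. These regions do not shrink as $w\downarrow w_c$.

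## 4 Conclusion

The pitchfork theorem rests on two facts. The spectral gap determines the sign, shape and size of any small fixed point. Concavity of the activation makes the layer a contraction on boxes of positive features. The second fact uses the nonnegativity of $A$, so we make no claim about the separate extensions in Turan et al. to signed spectral filters and random feature weights.

## Appendix A: Proofs of the Results

Section A.1 proves Theorem 3.2 when all entries of $u$ are positive. This covers the normalized adjacency matrix of a connected graph, where $\lambda=\|A\|=1$ and $u_i\propto\sqrt{\deg i}$. Section A.2 reduces the general statement to this case, and Section A.3 proves Proposition 3.3.

Inequalities, powers and functions of vectors are taken entrywise. We write $[p,p']=\{x:p\le x\le p'\}$, and $\|\cdot\|$ is the Euclidean norm.

### A.1 Proof of Theorem 3.2

Assume $u>0$. Since $\phi'(0)>0$ and $\phi''(0)=0>\phi'''(0)$, the derivative $\phi'$ is positive and strictly decreasing on some interval $[0,\delta]$. By the mean value theorem,

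$$
0<t\,\phi'(t)<\phi(t)<\alpha t\qquad(0<t\le\delta). \tag{1}
$$

Fix $w_1>w_c$ such that $\alpha w_1\lambda_j<1$ for every eigenvalue $\lambda_j\ne\lambda$. Since $\lambda$ is simple, there is $c>0$ with

$$
\|(\alpha wA-I)y\|\ge c\,\|y\|\qquad(y\perp u,\ \ w_c\le w\le w_1). \tag{2}
$$

All estimates below are uniform over this range of $w$. Let $U=[-Ru,Ru]$, where $0<R\le\delta/(w_1\lambda)$ will be fixed in Step 1. Note that $\|x\|\le R$ on $U$.

**Step 1 (Sign, shape and size of a small fixed point).** Let $x\in U$ be any nonzero fixed point. Write $x=au+y$ with $y\perp u$, and put $z=wAx$. The equation $x=\phi(z)$ reads

$$
\mu a\,u+(\alpha wA-I)\,y=\tfrac{\gamma}{6}\,z^3-r(z). \tag{3}
$$

The two terms on the left are orthogonal, and the right side is $O(\|x\|^3)$. Hence $y=O(\|x\|^3)$ by (2). For small $R$ this gives $\|x\|/2\le|a|\le R$, and therefore

$$
x=a\big(u+O(a^2)\big),\qquad z=w\lambda a\big(u+O(a^2)\big). \tag{4}
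$$

Take the inner product of (3) with $u$, substitute (4), and divide by $\frac{\gamma}{6}(w\lambda)^3\kappa\,a$. The result is

$$
a_0^2=a^2(1+e),\qquad e=O\!\left(a^2+\frac{\|r(z)\|}{|a|^3}\right).
$$

Thus $e\to0$ as $a\to0$, and $e=O(a^2)$ under (R).

Now fix $R$ so small that $|e|\le\frac12$ and that (4) forces $x/a>0$. Then **either $x>0$ or $x<0$**. Moreover $a^2\le2a_0^2=O(\mu)$, so

$$
|a|=a_0(1+e)^{-1/2}=
\begin{cases}
a_0+o(\mu^{1/2})&\text{in general},\\
a_0+O(\mu^{3/2})&\text{under (R)}.
\end{cases} \tag{5}
$$

**Step 2 (Contraction on positive vectors).** We have $F(su)=\phi\big((1+\mu)su/\alpha\big)$ for every scalar $s$. At $w=w_c$, inequality (1) gives $F(Ru)<Ru$. Choose $0<\varepsilon\le w_1-w_c$ so that this persists on $(w_c,w_c+\varepsilon)$, and fix $w$ in that interval. As $s\downarrow0$ we have $F(su)/s\to(1+\mu)u$, so $F(su)>su$ for all small $s\in(0,R)$.

For such $s$, let $K_s=[su,Ru]$. On $K_s$ the entries of $z=wAx$ lie in $(0,\delta]$, so $F$ preserves order there. It therefore maps $K_s$ into $[F(su),F(Ru)]$, which lies in the interior of $K_s$.

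In the coordinates $\log x$, the Jacobian of $F$ has nonnegative entries. By (1), its row sums satisfy

$$
\sum_j\frac{\partial\log F_i}{\partial\log x_j}
=\sum_j\frac{\phi'(z_i)\,wA_{ij}\,x_j}{\phi(z_i)}
=\frac{z_i\,\phi'(z_i)}{\phi(z_i)}<1 .
$$

By compactness they are at most some $q<1$ on $K_s$. The set $\log K_s$ is a box, hence convex, so the mean value theorem gives

$$
\|\log F(x)-\log F(x')\|_\infty\le q\,\|\log x-\log x'\|_\infty\qquad(x,x'\in K_s).
$$

By Lemma 3.1, $F$ has exactly one fixed point $x^\star_+$ in $K_s$, necessarily in the interior. Since $\log$ is bi-Lipschitz on $K_s$, the lemma also gives a constant $C$ with

$$
\|F^\ell(x)-x^\star_+\|\le C\,q^\ell\,\|x-x^\star_+\|\qquad(x\in K_s).
$$

This is local exponential stability. The boxes $K_s$ increase to $\{x\in U:x>0\}$ as $s\downarrow0$. Hence **$x^\star_+$ is the only positive fixed point in $U$, and it attracts every positive vector of $U$**.

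**Conclusion.** Since $F$ is odd, $x^\star_-=-x^\star_+$ has the same properties among negative vectors. By Step 1 there is no other nonzero fixed point in $U$. With $a^\star=\langle u,x^\star_+\rangle$, equations (4) and (5) give items 1 and 2.

The origin is unstable because the orbit of $su$ converges to $x^\star_+$ for arbitrarily small $s>0$. For $0\le w<w_c$, inequality (1) gives $\|F(x)\|\le\alpha w\lambda\|x\|$ near $0$, with $\alpha w\lambda<1$. This completes item 3. ∎

### A.2 Reduction to a Positive Eigenvector

Every symmetric nonnegative matrix satisfies $|\langle h,Ah\rangle|\le\langle|h|,A|h|\rangle$ for all $h$. Its norm therefore equals its largest eigenvalue, and $|u|$ is also a top eigenvector. By simplicity we may take $u\ge0$, since changing the sign of $u$ only exchanges the labels $x^\star_\pm$.

If $u_i=0$, then $(Au)_i=0$ forces $A_{ij}=0$ whenever $u_j>0$. So either $u>0$, or $A=A_1\oplus A_2$, where $A_1$ acts on the support of $u$. In the second case $F$ splits into two independent maps $F_1$ and $F_2$, and Section A.1 applies to $F_1$.

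By simplicity, $\|A_2\|<\lambda$. Choose $w_1>w_c$ with $\theta=\alpha w_1\|A_2\|<1$. By (1), $\|F_2(x)\|\le\theta\|x\|$ on a fixed ball around $0$, for all $0\le w\le w_1$. The only fixed point of $F_2$ in this ball is $0$, and it is exponentially stable. All three conclusions thus pass from $F_1$ to $F$. ∎

### A.3 Proof of Proposition 3.3

Here $\lambda=1$, $u=\mathbf 1/\sqrt N$ and $\kappa=1/N$. For small $t>0$, put $w=t/\phi(t)$. Then $w>w_c$ by (1), and $w\to w_c$ as $t\downarrow0$. The vector $\phi(t)\mathbf 1$ is a positive fixed point in $U$, so it equals $x^\star_+$. The assumed expansion gives

$$
\phi(t)=\sqrt{\frac{6\mu}{\gamma w^3}}+O(\mu^{3/2}).
$$

Multiplying by $w$ and squaring yields $t^2=6\mu/(\gamma w)+O(\mu^2)$. In particular $\mu=O(t^2)$. Since $\phi(t)/t-\alpha=1/w-\alpha=-\mu/w$, we obtain

$$
\frac{r(t)}{t}=-\frac{\mu}{w}+\frac{\gamma t^2}{6}=O(\mu^2)=O(t^4).
$$

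As $r$ is odd, this is (R). ∎
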